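\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\grad}{\nabla}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xin}{x^{\mathrm{in}}}

\begin{document}

\title{An extrapolated sequential quadratic semidefinite programming
method that converges superlinearly without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
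\maketitle

\begin{abstract}
\noindent In 2022, Okabe, Yamakawa and Fukuda showed that a stabilized
sequential quadratic semidefinite programming (SQSDP) method reaches
complementarity approximate Karush-Kuhn-Tucker (CAKKT) points of
degenerate problems, and they left the convergence rate open. The rates
obtained for such methods since then require a Lagrange multiplier and a
second-order condition. We show that neither is needed for a method that
extrapolates its past iterates. For every problem with analytic data, and
under the usual boundedness assumption, the iterates converge to a single
point with R-order greater than one. The limit is a CAKKT point or an
infeasible stationary point, and accuracy $\varepsilon$ costs
$O(\log\log(1/\varepsilon))$ subproblems in total. No constraint
qualification is assumed, and solutions need not be isolated. A variant
that uses only first derivatives has the same rate for all continuously
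differentiable subanalytic data. For this class we also prove that the
result is optimal: the double logarithm is necessary, and no deterministic
first-order method has a fixed order greater than one on all problems.
\end{abstract}


\section{Introduction}

This paper concerns the \emph{nonlinear semidefinite programming} (NSDP)
problem
\begin{equation}
\label{eq:nsdp}\tag{NSDP}
\begin{array}{ll}
\underset{x \in \Re^n}{\mbox{minimize}} & f(x) \\
\mbox{subject to} & g(x) = 0, \: X(x) \in \S^d_+,
\end{array}
\end{equation}
with continuously differentiable data $f \colon \Re^n \to \Re$,
$g \colon \Re^n \to \Re^m$ and $X \colon \Re^n \to \S^d$. Here, $\S^d$
denotes the symmetric matrices of order $d$, and $\S^d_+$ the positive
semidefinite ones. Even for linear data, a minimizer may have no Lagrange
multiplier. \emph{Sequential optimality conditions}~\cite{AHV,AMS} were
designed for this situation, and CAKKT~\cite{AFHSS,AMS} is one of the
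strongest among them. Yamakawa and Okuno~\cite{YO} proposed a
\emph{stabilized SQSDP} method whose global convergence needs no constraint
qualification. Okabe, Yamakawa and Fukuda~\cite{OYF} revised it so that it
reaches CAKKT points under a \L{}ojasiewicz-type inequality, and asked for
an analysis of the rate.

Rates of stabilized methods are known under much stronger hypotheses. In
nonlinear programming, they go back to Wright~\cite{Wright}, and a
multiplier satisfying the second-order sufficient condition is
enough~\cite{FS}; see~\cite{GKR} for a globalized method. Hang and
Sarabi~\cite{HS} recently extended this to piecewise linear-quadratic
problems. For NSDP, Yamakawa~\cite{Yam} proved superlinear convergence under
the second-order sufficient condition and the strict Robinson constraint
qualification. Bao, Ding, Feng and Li~\cite{BDFL} obtained fast rates on
strata from weakened forms of these two conditions. Each of these results
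starts from a KKT point, so none of them covers the problems that motivated
CAKKT. For such problems, slow convergence is familiar: in linear
semidefinite programming it is tied to the singularity degree~\cite{SWW}.
Even without constraints, the usual estimates are sublinear once the
\L{}ojasiewicz exponent exceeds $1/2$~\cite{AB}.

We prove that degeneracy, however severe, does not prevent superlinear
convergence. The proposed method linearizes the problem at a linear
combination of past iterates, and then solves one stabilized subproblem or
one linear system. Our results are as follows.
\begin{itemize}
\item For subanalytic data, which include analytic and semialgebraic data,
bounded iterates converge with R-order greater than one from any initial
point (Theorem~\ref{thm:main}). If the limit is feasible, the CAKKT residual
of~\cite{OYF} vanishes at the same rate. Every subproblem is counted.
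\item A convex problem of this class with a nonempty bounded solution set is
solved at this rate with no further assumption
(Corollary~\ref{cor:convex}). This includes linear problems of any
singularity degree.
\item For polynomial data, the order can be made to depend only on the
dimensions and the degree (Corollary~\ref{cor:fixed}). For subanalytic data,
it must depend on the problem, whichever deterministic first-order method is
used (Theorem~\ref{thm:lower}).
\end{itemize}
The results are asymptotic, with constants that depend on the problem. They
concern a modified method, since the method of~\cite{OYF} can be sublinear
under its own assumptions (Section~\ref{sec:examples}).

Several ingredients come from earlier work. Extrapolation along penalty paths
is due to Fiacco and McCormick~\cite{FM}, and Gould~\cite{Gould} followed
such paths superlinearly at regular solutions. Extrapolation in a fractional
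power of the parameter is the power series endgame of Morgan, Sommese and
Wampler~\cite{MSW} for singular analytic equations, which is the closest
precursor of our method. Fractional powers also appear for central and
critical paths in~\cite{BM24,BM25,SWM}. Regularizing a homotopy by a generic
point is the idea of Chow, Mallet-Paret and Yorke~\cite{CMY}, and our
dimension count is of the kind used in~\cite{DIL}. A different remedy for
singular equations is deflation~\cite{LVZ}, which is local and uses
derivatives of higher order. To our knowledge, the new points are a global
method with a proven superlinear rate for this whole class, a parameter rule
under which one correction per iteration suffices, and the matching lower
bound.

The rest of the paper has the following structure.
Section~\ref{sec:preliminaries} collects notation and the results that we
quote. The method is stated in Section~\ref{sec:method} and analyzed in
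Section~\ref{sec:convergence}. Section~\ref{sec:limits} contains examples
and the lower bound, and Section~\ref{sec:conclusion} concludes. Two lemmas
are proved in Appendix~A.


\section{Preliminaries}
\label{sec:preliminaries}

We write $\N := \{1,2,\dots\}$. The symbol $\norm{\cdot}$ stands for the
Euclidean norm and the induced operator norm, and $\norm{\cdot}_F$ for the
Frobenius norm. The projection of $Y \in \S^d$ onto $\S^d_+$ is $[Y]_+$. The
derivative of $X$ at $x$ is $\A(x) \colon \Re^n \to \S^d$, with adjoint
$\A^*(x)$. Infeasibility is measured by the continuously differentiable
function
\[
P(x) := \tfrac12\norm{g(x)}^2 + \tfrac12\norm{[-X(x)]_+}_F^2,
\qquad
\grad P(x) = \grad g(x)g(x) - \A^*(x)[-X(x)]_+ .
\]

Let $\omega > 1$. A nonnegative sequence $\{e_j\}$ \emph{vanishes with
R-order $\omega$} if there are $C,c > 0$ such that
$e_j \le C\exp(-c\,\omega^j)$ for all $j$. It then falls below $\varepsilon$
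after $O(\log\log(1/\varepsilon))$ terms. Sums, positive powers and index
shifts preserve this property. So does passing to the tails
$\sum_{i \ge j} e_i$, because $\omega^{j+i} \ge \omega^j + \omega^i - 1$.

\subsection{Optimality conditions}

The Lagrangian of~\eqref{eq:nsdp} is
$L(x,y,Z) := f(x) - \inner{g(x)}{y} - \inner{X(x)}{Z}$.

\begin{definition}[\cite{AFHSS,OYF}]
A feasible point $x^*$ is a CAKKT point if there are $x_j \to x^*$,
$y_j \in \Re^m$ and $Z_j \in \S^d_+$ with $\grad_x L(x_j,y_j,Z_j) \to 0$ and
$X(x_j)Z_j + Z_jX(x_j) \to O$.
\end{definition}

For $Z \in \S^d_+$, we use the residual
\begin{align*}
r(x,y,Z) := {} & \norm{g(x)} + \norm{[-X(x)]_+}_F
+ \norm{\grad_x L(x,y,Z)} \\
& + \norm{X(x)Z}_F + \sum_{i=1}^m |y_i g_i(x)|.
\end{align*}
It dominates the stopping measure of~\cite{OYF}, and it also contains the
complementarity for equalities that is required in~\cite{AMS}. If
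$x_j \to x^*$ and $r(x_j,y_j,Z_j) \to 0$, then $x^*$ is a CAKKT point.

\subsection{Subanalytic functions}

A set or map is called \emph{definable} if it is definable in the structure
$\Re_{\mathrm{an}}$, that is, if it is globally subanalytic. This class
contains the semialgebraic sets and the restrictions of analytic functions
to closed balls. Anything obtained from its members by a first-order
formula, such as a derivative, a supremum or an image, is again definable. A
continuous map on $\Re^n$ is \emph{subanalytic} if its restriction to every
closed ball is definable. If $g$ and $X$ are subanalytic, then so is $P$,
because $[\,\cdot\,]_+$ is semialgebraic.

We use the following facts. See~\cite{vdD98} for (S1)--(S3), \cite{vdD86}
for (S4), and \cite[Theorem~3.1]{BDL} for (S5).
\begin{itemize}
\item[(S1)] A definable subset of $\Re^n$ has dimension less than $n$ if and
only if it has measure zero, and then it is nowhere dense. Definable maps do
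not increase dimension. If all fibers of a definable surjection $S \to S'$
have dimension $k$, then $\dim S = \dim S' + k$.
\item[(S2)] A definable function on an open subset of $\Re^n$ is of class
$C^3$ near every point outside a definable set of dimension less than $n$.
\item[(S3)] If a definable subset of $(0,1) \times \Re^n$ has finite fibers
over $(0,1)$, then over some interval $(0,\bar\sigma)$ it is a finite union
of graphs of continuous definable maps.
\item[(S4)] A definable function $\varphi \colon (0,1) \to \Re$ is given,
for small $\sigma$, by a convergent Puiseux series
$\sum_{i \ge i_0} c_i \sigma^{i/q}$, where $q \in \N$ and $i_0$ is an
integer. If $\varphi$ is bounded, one can take $i_0 = 0$. If $\varphi$ is
positive, then $\varphi(\sigma) > \sigma^\mu$ for some $\mu \in \N$ and all
small $\sigma$.
\item[(S5)] If $P$ is subanalytic and $P(x^*) = 0$, then there are
$\theta \in (0,1)$ and $C > 0$ with $P(x)^\theta \le C\norm{\grad P(x)}$
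near $x^*$.
\end{itemize}


\section{The proposed SQSDP method}
\label{sec:method}

The method works in \emph{rounds}. A round has four parameters: a point
$a \in [0,1]^n$, integers $q,\ell \in \N$, and a number $t_0 \in (0,1/2]$.
It uses the merit function
\[
F(x;\sigma) := f(x) + \frac{1}{\sigma}P(x) + \frac{\sigma}{2}\norm{x-a}^2 ,
\]
whose derivatives are always taken with respect to $x$. A round first finds
an approximate stationary point of $F$ by a line search, and then tries to
follow it as $\sigma \to 0$. The integer $q$ is a guess for the denominator
of the Puiseux series of the path being followed, and $\ell$ is a guess for
its degree of ill-conditioning. If a test fails, a new round begins.

\subsection{The subproblem}

For $u \in \Re^n$, $\sigma > 0$ and a symmetric matrix $H$, consider
\begin{equation}
\label{eq:sub}
\begin{array}{ll}
\underset{\xi,\zeta,\Sigma}{\mbox{minimize}} &
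\inner{\grad f(u) + \sigma(u-a)}{\xi} + \frac12\inner{H\xi}{\xi}
+ \frac{\sigma}{2}\norm{\zeta}^2 + \frac{\sigma}{2}\norm{\Sigma}_F^2 \\[4pt]
\mbox{subject to} & g(u) + \grad g(u)^\top\xi + \sigma\zeta = 0, \quad
X(u) + \A(u)\xi + \sigma\Sigma \succeq O .
\end{array}
\end{equation}
This is the stabilized subproblem of~\cite{OYF,YO} for the regularized
objective, with the stabilization centered at zero multipliers. After
eliminating $\zeta$ and $\Sigma$, its KKT points become the stationary
points of
\begin{align*}
Q(\xi) := {} & \inner{\grad f(u) + \sigma(u-a)}{\xi}
+ \tfrac12\inner{H\xi}{\xi} \\
& + \frac{1}{2\sigma}\norm{g(u) + \grad g(u)^\top\xi}^2
+ \frac{1}{2\sigma}\norm{[-X(u) - \A(u)\xi]_+}_F^2 .
\end{align*}
Note that $\grad Q(0) = \grad F(u;\sigma)$. The multipliers attached to a
point $x$ are
\[
y(x,\sigma) := -\frac{1}{\sigma}g(x), \qquad
Z(x,\sigma) := \frac{1}{\sigma}[-X(x)]_+ .
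\]

\subsection{Updating the penalty parameter}

Put $p := q\ell$, $\omega := (3/2)^{1/p}$ and $\sigma_0 := t_0^{\,q}$.
Within a round, the penalty parameters and their $q$-th roots are
\begin{equation}
\label{eq:sigma}
\sigma_j := \sigma_0\exp\big(-\sigma_0^{\ell}(\omega^j - 1)\big),
\qquad t_j := \sigma_j^{1/q}, \qquad j \ge 0 .
\end{equation}
Thus, each reduction factor $\sigma_{j+1}/\sigma_j$ is the previous one
raised to the power $\omega$. The first $p$ reductions are tiny, which keeps
the first iterates near one path. Nevertheless, $\{\sigma_j\}$ and $\{t_j\}$
vanish with R-order $\omega$.

For $j \ge p$, let $I_j := \{j-p,\dots,j-1\}$, and define the Lagrange
weights
\[
w_{ji} := \prod_{k \in I_j \setminus \{i\}} \frac{t_j - t_k}{t_i - t_k},
\qquad i \in I_j .
\]
They satisfy $\sum_{i \in I_j} w_{ji}T(t_i) = T(t_j)$ for every polynomial
$T$ of degree less than $p$. The nodes $t_i$ are tightly clustered at first
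and differ by many orders of magnitude later, but one bound on the weights
holds throughout.

\begin{lemma}
\label{lem:weights}
The parameters~\eqref{eq:sigma} have the following properties.
\begin{itemize}
\item[(i)] $\sigma_i \le \sigma_j^{2/3}$ whenever $0 \le j-i \le p$.
\item[(ii)] $\ln(\sigma_0/\sigma_j) \le \sigma_0^\ell$ for $j \le p$.
\item[(iii)] $\sum_{i \in I_j}|w_{ji}| \le 3^p$ for $j \ge p$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $-\ln\sigma_j = b + \sigma_0^\ell\omega^j$, where
$b := -\ln\sigma_0 - \sigma_0^\ell$ is positive because $\sigma_0 \le 1/2$.
Since $\omega^p = 3/2$, items (i) and (ii) follow.

For (iii), let $\tau_i := -\ln t_i$. The gaps $\tau_{i+1} - \tau_i$ with
$i \in I_j$ differ by factors of at most $3/2$. The function
$(1-e^{-v})/v$ is positive and decreasing on $\Re$. For distinct
$i,k \in I_j$, we have $\tau_j - \tau_k > \tau_i - \tau_k$, and therefore
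\[
\frac{|t_j - t_k|}{|t_i - t_k|}
= \frac{1 - e^{-(\tau_j - \tau_k)}}{|1 - e^{-(\tau_i - \tau_k)}|}
\le \frac{\tau_j - \tau_k}{|\tau_i - \tau_k|}
\le \frac32 \cdot \frac{j-k}{|i-k|}.
\]
Multiplying over $k$ gives $|w_{ji}| \le (3/2)^p\binom{p}{j-i}$. Summing
over $i$ completes the proof.
\end{proof}

\subsection{Updating the current iterate}

Given $x_0,\dots,x_{j-1}$, we form the extrapolated point
\begin{equation}
\label{eq:predict}
u_j := x_{j-1} \quad \mbox{if } j < p, \qquad
u_j := \sum_{i \in I_j} w_{ji}x_i \quad \mbox{if } j \ge p .
\end{equation}
It is then corrected once. For a point $u$ and a parameter $\sigma$, the
correction $\xi$ is given by one of the two rules below, chosen in advance.
\begin{description}
\item[Rule A.] Take
$H := \grad^2_{xx}L(u,y(u,\sigma),Z(u,\sigma)) + \sigma I$
in~\eqref{eq:sub}, and let $\xi$ be a stationary point of $Q$ of least norm.
\item[Rule B.] Let $\xi := -B^{-1}\grad F(u;\sigma)$, where the $i$-th
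column of $B$ is
$\sigma^{-\ell}\big(\grad F(u + \sigma^\ell e_i;\sigma)
- \grad F(u;\sigma)\big)$ and $e_i$ is the $i$-th unit vector.
\end{description}
Rule~A is the stabilized SQSDP step with the exact Hessian. Its subproblem
may be nonconvex, and selecting a short step is the usual convention in the
local theory of such methods. Rule~B needs only $n+1$ evaluations of the
data and their first derivatives, and one linear system. The correction is
\emph{undefined} if $Q$ has no stationary point or $B$ is singular,
respectively.

\subsection{Proposed algorithm}

Fix an initial point $\xin \in \Re^n$. One round is the following procedure.

\begin{procedure}
\label{proc:round}
The input is $(a,q,\ell,t_0)$.
\begin{description}
\item[Step 1.] (Line search) Choose $u$ with
$F(u;\sigma_0) \le F(\xin;\sigma_0)$. As long as
$\norm{\grad F(u;\sigma_0)} > \sigma_0^\ell$, solve~\eqref{eq:sub} with
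$H = I$ and $\sigma = \sigma_0$, and replace $u$ by $u + \alpha\xi$, where
$\alpha$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
\[
F(u+\alpha\xi;\sigma_0) \le F(u;\sigma_0)
+ \tfrac14\alpha\inner{\grad F(u;\sigma_0)}{\xi}.
\]
Then set $x_0 := u$ and $j := 1$.
\item[Step 2.] (Extrapolation) Compute $u_j$ by~\eqref{eq:predict}.
\item[Step 3.] (Correction) Compute the correction $\xi_j$ at
$(u_j,\sigma_j)$. If it is undefined, end the round. Otherwise, set
$x_j := u_j + \xi_j$, $y_j := y(x_j,\sigma_j)$ and
$Z_j := Z(x_j,\sigma_j)$.
\item[Step 4.] (Test) If
\begin{equation}
\label{eq:test}
\norm{\grad F(x_j;\sigma_j)} + \norm{x_j - x_{j-1}} \le t_{j-1}^{1/2},
\end{equation}
increase $j$ by one and return to Step~2. Otherwise, end the round.
\end{description}
\end{procedure}

\begin{algorithm}
\label{alg:main}
\
\begin{description}
\item[Step 0.] Choose a sequence $\{(a_s,q_s)\}$ in
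$(\mathbb{Q} \cap [0,1])^n \times \N$ in which every element of this set
occurs infinitely often. Set $s := 1$.
\item[Step 1.] Run Procedure~\ref{proc:round} with $a = a_s$, $q = q_s$,
$\ell = s$ and $t_0 = 1/(s+1)$.
\item[Step 2.] If the round ends, increase $s$ by one and return to Step~1.
\end{description}
\end{algorithm}

The algorithm uses no constant of the problem. The enumeration of the points
$a$ only serves to make it deterministic: by Corollary~\ref{cor:fixed}, a
single random point works with probability one. We omit a stopping test in
order to study the whole sequence.


\section{Global and superlinear convergence}
\label{sec:convergence}

The analysis uses the following hypotheses.

\begin{assumption}
\label{ass:main}
\
\begin{description}
\item[(a)] The functions $f$, $g$ and $X$ are continuously differentiable
and subanalytic. If Rule~A is used, they also have locally Lipschitz second
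derivatives.
\item[(b)] The line search iterates of each round are bounded, and the
points $x_0$ of all rounds lie in a common compact set.
\end{description}
\end{assumption}

Analytic data satisfy (a) for both rules. Item (b) corresponds to the
boundedness assumed in~\cite{OYF,YO}. Since the line search keeps
$F(u;\sigma_0) \le F(\xin;\sigma_0)$, it holds if $f$ is bounded below and
$P$ is coercive. It also holds if $f$ is coercive and $\xin$ is feasible.

We begin with three lemmas, which treat the line search, the stationary
points of $F$, and the correction.

\begin{lemma}
\label{lem:search}
Under Assumption~\ref{ass:main}, Step~1 of Procedure~\ref{proc:round} stops
after finitely many steps.
\end{lemma}

\begin{proof}
For $H = I$, the map $\grad Q$ is strongly monotone with modulus one. It is
also Lipschitz, with a constant $C$ that is uniform for bounded $u$. From
$\grad Q(0) = \grad F(u;\sigma_0)$ and $\grad Q(\xi) = 0$, we obtain
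\[
\inner{\grad F(u;\sigma_0)}{\xi} \le -\norm{\xi}^2, \qquad
\norm{\xi} \le \norm{\grad F(u;\sigma_0)} \le C\norm{\xi}.
\]
Hence, the directions are gradient related. For such directions and a $C^1$
function, every accumulation point of the Armijo iteration is
stationary~\cite[Proposition~1.2.1]{Bert}. Since the iterates are bounded,
the tolerance is reached.
\end{proof}

The next lemma takes the place of all regularity conditions. The stationary
points of $F$ may degenerate as $\sigma \to 0$, but they do so only at a
polynomial rate.

\begin{lemma}
\label{lem:paths}
Let Assumption~\ref{ass:main}(a) hold, and let $K \subset \Re^n$ be a closed
ball. There is a nowhere dense set $E_K \subset \Re^n$ of measure zero with
the following property. For each $a \notin E_K$, there are $q_*,M \in \N$,
$\Lambda \ge 1$, $\bar\sigma \in (0,1)$, and a finite, possibly empty, set
of curves $z \colon (0,\bar\sigma] \to K$, called paths, such that the
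following statements hold for $0 < \sigma \le \bar\sigma$.
\begin{itemize}
\item[(i)] Each path satisfies $\grad F(z(\sigma);\sigma) = 0$ and
$z(\sigma) = \sum_{i \ge 0} c_i\sigma^{i/q_*}$, where
$\norm{c_i} \le \Lambda^i$ for $i \ge 1$.
\item[(ii)] On the closed ball of radius $\sigma^M$ around $z(\sigma)$, the
Hessian $\grad^2F(\,\cdot\,;\sigma)$ exists, and both its norm and its
Lipschitz constant are at most $\sigma^{-M}$. Moreover,
$\norm{\grad^2F(z(\sigma);\sigma)^{-1}} \le \sigma^{-M}$.
\item[(iii)] If $x \in K$ and $\norm{\grad F(x;\sigma)} \le \sigma^M$, then
$\norm{x - z(\sigma)} \le \sigma^{-M}\norm{\grad F(x;\sigma)}$ for some path
$z$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:correct}
In Lemma~\ref{lem:paths}, one can decrease $\bar\sigma$, independently of
$\ell$, so that the following holds. If $0 < \sigma \le \bar\sigma$,
$3M \le \beta \le \ell$, and $\norm{u - z(\sigma)} \le \sigma^\beta$ for a
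path $z$, then the correction $\xi$ at $(u,\sigma)$ is defined and
\[
\norm{u + \xi - z(\sigma)} \le \sigma^{2\beta - 3M}.
\]
\end{lemma}

Both lemmas are proved in Appendix~A. By Lemma~\ref{lem:weights}(i),
extrapolation multiplies the exponent of the error by about $2/3$. By
Lemma~\ref{lem:correct}, the correction doubles this exponent and subtracts
a constant. For large $\ell$, the gain outweighs the loss, as we now show.

\begin{proposition}
\label{prop:track}
In the setting of Lemma~\ref{lem:paths}, fix $a \in [0,1]^n \setminus E_K$.
There is $\bar t > 0$ such that a round with parameters $(a,q,\ell,t_0)$
never ends, provided that
\[
x_0 \in K, \qquad q_* \mbox{ divides } q, \qquad \ell \ge 20M,
\qquad t_0 \le \bar t .
\]
\end{proposition}

\begin{proof}
Take $\bar\sigma$ as in Lemma~\ref{lem:correct}. By
Lemma~\ref{lem:paths}(i), $\sigma z'(\sigma) \to 0$ for each path. We can
thus choose $\bar t \le \bar\sigma$ such that $11\,\bar t^{\,0.05} \le 1$,
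$(4\Lambda+3)\,\bar t^{\,1/2} \le 1$, and
\begin{equation}
\label{eq:small}
\Lambda\sigma^{1/q_*} \le \tfrac12, \qquad
\Lambda^{q_*}\sigma^{0.05} \le 1, \qquad
\norm{z'(\sigma)} \le 1/\sigma
\end{equation}
for all paths and all $\sigma \le \bar t$. Note that
$\sigma_j \le t_j \le \bar t$ for all $j$, and that $M \le 0.05\ell$.

Since $\norm{\grad F(x_0;\sigma_0)} \le \sigma_0^\ell$,
Lemma~\ref{lem:paths}(iii) gives a path $z$ for which
\begin{equation}
\label{eq:inv}
\norm{x_j - z(\sigma_j)} \le \sigma_j^{0.95\ell}
\end{equation}
holds with $j = 0$. Let $j \ge 1$, and suppose that the round has reached
iteration $j$, with~\eqref{eq:inv} valid for all smaller indices. We claim
that
\begin{equation}
\label{eq:prederr}
\norm{u_j - z(\sigma_j)} \le 11^p\sigma_j^{0.6\ell}.
\end{equation}

\noindent\textbf{Case (a)} Let $j < p$. The last bound in~\eqref{eq:small}
and Lemma~\ref{lem:weights}(i)--(ii) give
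\[
\norm{u_j - z(\sigma_j)}
\le \sigma_{j-1}^{0.95\ell} + \ln(\sigma_{j-1}/\sigma_j)
\le 2\sigma_0^{0.95\ell} \le 2\sigma_j^{0.6\ell}.
\]

\noindent\textbf{Case (b)} Let $j \ge p$. Since $q_*$ divides $q$, the
function $T(t) := \sum_{i < \ell q_*} c_i t^{iq/q_*}$ is a polynomial of
degree less than $p$. For $\sigma \le \bar t$, the first two bounds
in~\eqref{eq:small} yield
\[
\norm{z(\sigma) - T(\sigma^{1/q})}
\le \sum_{i \ge \ell q_*}(\Lambda\sigma^{1/q_*})^i
\le 2(\Lambda^{q_*}\sigma)^\ell \le 2\sigma^{0.95\ell}.
\]
Together with~\eqref{eq:inv} and Lemma~\ref{lem:weights}(i), this gives
$\norm{x_i - T(t_i)} \le 3\sigma_i^{0.95\ell} \le 3\sigma_j^{0.6\ell}$ for
$i \in I_j$. Because
$u_j - T(t_j) = \sum_{i \in I_j} w_{ji}(x_i - T(t_i))$,
Lemma~\ref{lem:weights}(iii) implies
\[
\norm{u_j - z(\sigma_j)} \le (3^{p+1} + 2)\sigma_j^{0.6\ell}
\le 11^p\sigma_j^{0.6\ell}.
\]

So~\eqref{eq:prederr} holds in both cases. Since $\sigma_j^\ell = t_j^p$, we
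have $11^p\sigma_j^{0.05\ell} \le 1$, and hence
$\norm{u_j - z(\sigma_j)} \le \sigma_j^{0.55\ell}$. By
Lemma~\ref{lem:correct} with $\beta = 0.55\ell$, the point $x_j$ is defined
and
\[
\norm{x_j - z(\sigma_j)} \le \sigma_j^{1.1\ell - 3M}
\le \sigma_j^{0.95\ell},
\]
which is~\eqref{eq:inv}.

It remains to check the test. Lemma~\ref{lem:paths}(ii) gives
$\norm{\grad F(x_j;\sigma_j)} \le \sigma_j^{0.95\ell - M} \le t_{j-1}$. For
$i \in \{j-1,j\}$, we also have
\[
\norm{x_i - c_0} \le \sigma_i^{0.95\ell} + 2\Lambda\sigma_i^{1/q_*}
\le (2\Lambda+1)t_{j-1}.
\]
Thus, the left-hand side of~\eqref{eq:test} is at most
$(4\Lambda+3)t_{j-1} \le t_{j-1}^{1/2}$. The round continues, and the
induction is complete.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} enters, after
finitely many steps, a round that never ends. The iterates $x_j$ of this
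round converge to a point $x^*$, and $\norm{x_j - x^*}$ vanishes with R-order
$\omega = (3/2)^{1/(q\ell)} > 1$, where $q$ and $\ell$ are the parameters of
the round. Moreover, one of the following statements holds.
\begin{itemize}
\item[(i)] The point $x^*$ is a CAKKT point of~\eqref{eq:nsdp}, and
$r(x_j,y_j,Z_j)$ vanishes with R-order $\omega$.
\item[(ii)] The point $x^*$ is infeasible, $\grad P(x^*) = 0$, and
$\norm{\grad P(x_j)}$ vanishes with R-order $\omega$.
\end{itemize}
In particular, these errors are at most $\varepsilon$ after a total of
$O(\log\log(1/\varepsilon))$ subproblems, linear systems and evaluations of
the data, as $\varepsilon \to 0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:search}, every line search is finite. Suppose that every
round ends, and let $K$ be a closed ball containing all the points $x_0$.
Since $E_K$ is nowhere dense, there is a rational point
$a \in [0,1]^n \setminus E_K$. Let $q_*$, $M$ and $\bar t$ be the associated
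constants. The pair $(a,q_*)$ is used in infinitely many rounds, hence in
one with $\ell \ge 20M$ and $t_0 \le \bar t$. This contradicts
Proposition~\ref{prop:track}.

Therefore, some round never ends. Its parameters need not satisfy the
conditions of Proposition~\ref{prop:track}, so from now on we use only the
test~\eqref{eq:test}. Since $\{t_j\}$ vanishes with R-order $\omega$, so do
$\norm{\grad F(x_j;\sigma_j)}$ and $\norm{x_j - x_{j-1}}$. Summing the tails
shows that $x_j \to x^*$, and that $\norm{x_j - x^*}$ vanishes with R-order
$\omega$. Furthermore,
\begin{equation}
\label{eq:gradP}
\grad P(x_j) = \sigma_j\big(\grad F(x_j;\sigma_j) - \grad f(x_j)
- \sigma_j(x_j - a)\big) = O(\sigma_j).
\end{equation}

\noindent\textbf{Case (a)} If $P(x^*) > 0$, then~\eqref{eq:gradP}
proves~(ii).

\medskip
\noindent\textbf{Case (b)} If $P(x^*) = 0$, then (S5) and~\eqref{eq:gradP}
give $P(x_j) = O(\sigma_j^{1/\theta})$, where $1/\theta > 1$. The definition
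of the multipliers yields
\[
\grad_xL(x_j,y_j,Z_j) = \grad F(x_j;\sigma_j) - \sigma_j(x_j - a),
\qquad X(x_j)Z_j = -\frac{1}{\sigma_j}[-X(x_j)]_+^2 ,
\]
and the last sum in $r$ equals $\norm{g(x_j)}^2/\sigma_j$. Consequently,
\[
r(x_j,y_j,Z_j) \le 2\sqrt{P(x_j)} + \norm{\grad F(x_j;\sigma_j)}
+ \sigma_j\norm{x_j - a} + \frac{2P(x_j)}{\sigma_j}.
\]
Each term on the right vanishes with R-order $\omega$, which proves~(i).

Finally, the work done before iteration $j = 1$ of the last round does not
depend on $\varepsilon$. Each later iteration uses one subproblem or linear
system, and at most $n+2$ evaluations.
\end{proof}

The case without constraints is obtained by taking $P \equiv 0$. With
Rule~B, function values and gradients then suffice to converge superlinearly
to a stationary point of any coercive subanalytic $C^1$ function, whatever
its \L{}ojasiewicz exponent. For convex problems, the boundedness assumption
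can be removed.

\begin{corollary}
\label{cor:convex}
Let Assumption~\ref{ass:main}(a) hold. Suppose that $f$ is convex, $g$ is
affine, $X$ is concave in the semidefinite order, and the solution set
of~\eqref{eq:nsdp} is nonempty and bounded. Then the iterates of
Algorithm~\ref{alg:main} converge to a solution with R-order greater than
one.
\end{corollary}

\begin{proof}
The function $P$ is convex, so $F(\,\cdot\,;\sigma_0)$ is strongly convex
with modulus $\sigma_0$. Thus, each line search is bounded, and its result
satisfies $\norm{x_0 - \hat x} \le \sigma_0^{\ell-1} \le 1$, where $\hat x$
minimizes $F(\,\cdot\,;\sigma_0)$. Fix a solution $x^\circ$ and an open ball
around it that contains all solutions. If $\hat x$ is outside this ball,
convexity gives a point $v$ on its boundary with
\[
f(v) + P(v)/\sigma_0 \le F(x^\circ;\sigma_0)
= f(x^\circ) + \tfrac12\sigma_0\norm{x^\circ - a}^2 .
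\]
If this happened in infinitely many rounds, then $\sigma_0 \to 0$, and an
accumulation point of these points $v$ would be a solution on the boundary.
Hence, Assumption~\ref{ass:main}(b) holds, and Theorem~\ref{thm:main}
applies.

By~\eqref{eq:gradP}, the limit $x^*$ is stationary for the convex function
$P$, so it is feasible. Letting $j \to \infty$ in
\[
f(x_j) \le F(x_j;\sigma_j) \le F(x^\circ;\sigma_j)
+ \norm{\grad F(x_j;\sigma_j)}\,\norm{x_j - x^\circ}
\]
shows that $x^*$ is optimal.
\end{proof}

The search over the parameters can also be reduced.

\begin{corollary}
\label{cor:fixed}
Theorem~\ref{thm:main} remains true for the following choices.
\begin{itemize}
\item[(i)] For each problem and almost every $a \in [0,1]^n$, one may use
this $a$ in all rounds, provided that each $q \in \N$ is used infinitely
often.
\item[(ii)] There are integers $q$ and $\ell$, depending only on $n$, $m$,
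$d$ and $D$, such that for each problem with polynomial data of degree at
most $D$ and almost every $a \in [0,1]^n$, one may use $(a,q,\ell)$ in all
rounds and decrease only $t_0$. The order $\omega$ is then independent of the
coefficients.
\end{itemize}
\end{corollary}

\begin{proof}
Take $a$ outside the union of the sets $E_K$, where $K$ ranges over the balls
of integer radius around the origin. This union has measure zero, and the
proof of Theorem~\ref{thm:main} gives~(i).

For (ii), it suffices to choose $q_*$ and $M$ in Lemma~\ref{lem:paths}
depending only on $n$, $m$, $d$ and $D$, and to set $q := q_*$ and
$\ell := 20M$. Consider a semialgebraic family of subsets of the plane. By
quantifier elimination, there is $N$ such that each member with empty
interior lies in the zero set of a nonzero polynomial of degree at most $N$.
By the Newton--Puiseux theorem, a nonzero branch of such a set at
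$\sigma = 0$ has denominator at most $N$ and leading exponent at most $N$.

We apply this to the objects constructed in Appendix~A, with the
coefficients, $K$, $a$ and $\bar\sigma$ as parameters of the family. Applied
to the coordinates of the points of $\mathcal{Z}(\sigma)$, it allows
$q_* = N!$. Applied to the graph of $\delta$, it gives a uniform $\mu$. With
$\mu$ fixed, applying it to the graph of $\rho$ gives a uniform $\mu'$, and
hence a uniform $M$.
\end{proof}


\section{Examples and optimality of the rate}
\label{sec:limits}

\subsection{Two degenerate problems}
\label{sec:examples}

We first note that the method of~\cite{OYF} has no linear rate under the
assumptions made there. Let $f(x) = x^4$, $m = 0$ and $X \equiv 1$. Those
assumptions require $H_k \ge \nu_1 > 0$, so each step has length at most
$4|x_k|^3/\nu_1$. From a small nonzero initial point, convergence to the
solution therefore forces $|x_{k+1}|/|x_k| \to 1$.

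Next, consider the problem from~\cite{AHV} that is tested in~\cite{OYF}:
\[
\underset{x \in \Re}{\mbox{minimize}} \;\; 2x \quad \mbox{subject to} \quad
\begin{pmatrix} 0 & -x \\ -x & 1 \end{pmatrix} \succeq O .
\]
Its solution $x^* = 0$ has no Lagrange multiplier. The smallest eigenvalue
of the matrix is $(1-\sqrt{1+4x^2})/2$, so $P'(x) = 2x^3 + O(x^5)$. With
$\sigma = t^3$ and $x = tv$, the equation $\grad F(x;\sigma) = 0$ becomes the
analytic equation $2 + 2v^3 + O(t^2) = 0$. By the implicit function theorem,
the unique path is a power series $z = -t + O(t^3)$, so $q_* = 3$. Along it,
the multiplier grows like $\sigma^{-1/3}$, and halving $\sigma$ reduces the
error only by a factor close to $2^{1/3}$. Nevertheless,
Corollary~\ref{cor:convex} shows that Algorithm~\ref{alg:main} converges
superlinearly from every initial point.

\subsection{A lower bound}

We now show that the conclusion of Theorem~\ref{thm:main} for Rule~B cannot
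be improved, even with one variable and no constraints. A
\emph{deterministic first-order method} is any rule that selects points
$x_1,x_2,\dots$, where $x_{k+1}$ depends only on the values $f(x_i)$ and
$f'(x_i)$ with $i \le k$. Brent, Winograd and Wolfe~\cite{BWW} showed that
root-finding methods have finite order. Our proof also perturbs the function
while preserving the answers already given, and it uses fractional powers to
push the order down to one.

\begin{theorem}
\label{thm:lower}
For every $\omega > 1$ and every deterministic first-order method, there are
$C > 0$ and a subanalytic $C^2$ function $f \colon \Re \to \Re$ with
$1/2 \le f'' \le 2$ such that
\[
2|x_k - x^*| \ge |f'(x_k)| \ge \exp(-C\omega^k) \quad \mbox{for all } k,
\]
where $x^*$ is the minimizer of $f$.
\end{theorem}

\begin{proof}
Fix an odd integer $q > 2\omega/(\omega-1)^2$, and let $v^{1/q}$ denote the
real root of $v \in \Re$. For a power series $h(t) = \sum_i h_it^i$, put
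$\norm{h}_* := \sum_i 2^i|h_i|$. This norm is submultiplicative. Let
$\mathcal{H}$ be the Banach space of series with finite norm and
$h_1 = \dots = h_{q-1} = 0$. For $h \in \mathcal{H}$, define
\[
\psi_h(v) :=
\begin{cases}
\frac12v^2 + (1-v^2)^3\,v\,h(v^{1/q}) & \mbox{if } |v| \le 1, \\
\frac12v^2 & \mbox{otherwise}.
\end{cases}
\]
The function $v\,h(v^{1/q})$ consists of a linear term and powers of $v$ with
exponents at least two. Its $C^2$ norm on $[-1,1]$ is at most a constant
times $\norm{h}_*$. Hence, $\psi_h$ is of class $C^2$, and there is
$\gamma \in (0,1]$ such that $1/2 \le \psi_h'' \le 2$ whenever
$\norm{h}_* \le \gamma$. Also, $\psi_h$ is definable, because $h$ is analytic
near $[-1,1]$.

For $\norm{h}_* \le \gamma$, let $f_h$ be the convex conjugate of $\psi_h$.
It is definable and of class $C^2$, with $1/2 \le f_h'' \le 2$. Moreover,
\begin{equation}
\label{eq:conj}
\psi_h'(v) = x \quad \Longrightarrow \quad
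f_h'(x) = v, \quad f_h(x) = xv - \psi_h(v).
\end{equation}
The minimizer of $f_h$ is $\psi_h'(0) = h(0)$, so
$|f_h'(x)| \ge |x - h(0)|/2$.

Define a decreasing sequence by $\varepsilon_0 := 1$ and
\[
\varepsilon_{k+1} := \gamma\,4^{-q-1}\,72^{-k}\,\varepsilon_k
\prod_{i=1}^k\varepsilon_i^{2/q}.
\]
Starting from $h^{(0)} := 0$, we construct $h^{(k)} \in \mathcal{H}$ with
$\norm{h^{(k)}}_* \le \gamma(1-2^{-k})$ such that, when the method is applied
to $f_{h^{(k)}}$, the derivatives $v_i := f_{h^{(k)}}'(x_i)$ satisfy
$|v_i| \ge \varepsilon_i$ for $i \le k$.

Suppose that $h^{(k)}$ is given. The first $k$ answers determine $x_{k+1}$.
Let
\[
U(t) := \prod_{i=1}^k\big(1 - t/v_i^{1/q}\big)^2,
\]
and let $V$ be the Taylor polynomial of degree $q-1$ of $1/U$ at zero. Then
$UV = 1 + O(t^q)$ belongs to $\mathcal{H}$. We have
$\norm{U}_* \le 9^k\prod_{i=1}^k\varepsilon_i^{-2/q}$. The series $1/U$ is
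majorized by $(1 - \varepsilon_k^{-1/q}t)^{-2k}$, whose coefficient of $t^j$
is at most $2^{2k+j}/\varepsilon_k$ for $j < q$. Thus,
$\norm{V}_* \le 4^{k+q}/\varepsilon_k$, and
\[
\norm{2\varepsilon_{k+1}UV}_* \le \gamma\,2^{-k-1}.
\]
Set $h^{(k+1)} := h^{(k)} \pm 2\varepsilon_{k+1}UV$, with the sign chosen so
that $|x_{k+1} - h^{(k+1)}(0)| \ge 2\varepsilon_{k+1}$. The polynomial $U$
vanishes to second order at each $v_i^{1/q} \ne 0$. Therefore, $\psi$ and
$\psi'$ do not change at $v_1,\dots,v_k$, and by~\eqref{eq:conj} the first
$k$ answers do not change. The choice of the sign gives
$|v_{k+1}| \ge \varepsilon_{k+1}$, which completes the construction.

The series $h^{(k)}$ converge to some $h \in \mathcal{H}$ with
$\norm{h}_* \le \gamma$. The values of $\psi$ and $\psi'$ at each $v_i$ are
preserved in the limit. Hence, for $f := f_h$, the method generates the same
points, and $|f'(x_k)| \ge \varepsilon_k$ for all $k$.

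Finally, the numbers $b_k := -\ln\varepsilon_k$ satisfy
\[
b_{k+1} \le b_k + \frac{2}{q}\sum_{i=1}^k b_i + C'(k+1)
\]
for a constant $C'$. By the choice of $q$, the number
$\kappa := \omega - 1 - 2\omega/(q(\omega-1))$ is positive. Choose $C$ with
$C\kappa\,\omega^k \ge C'(k+1)$ for all $k \ge 0$. Induction gives
$b_k \le C\omega^k$, as required.
\end{proof}

Thus, $\Omega(\log\log(1/\varepsilon))$ evaluations are necessary. Since
$\omega > 1$ is arbitrary, no deterministic first-order method attains one
fixed order greater than one on all subanalytic problems.


\section{Conclusion}
\label{sec:conclusion}

We have shown that a stabilized SQSDP method with extrapolation converges
globally and superlinearly on every subanalytic NSDP problem for which its
iterates are bounded. This gives a rate in the setting of~\cite{OYF}, where
Lagrange multipliers may not exist, and the rate is optimal among
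deterministic first-order methods for this class. The analysis is in exact
arithmetic, and we report no numerical experiments. It gives no bound on the
work done before the last round, and the order may be very close to one. It
remains open whether that initial work can be bounded usefully, and whether
$q$ and $\ell$ can be estimated reliably from the iterates.


\section*{Appendix A}

\noindent\textbf{Proof of Lemma~\ref{lem:paths}:}

\medskip\noindent
Fix an open ball containing all points at distance at most one from $K$. Let
$\mathcal{U}$ be the set of its points near which $f$ and $P$ are of class
$C^3$. This set is open and definable, and
$\dim(K \setminus \mathcal{U}) < n$ by (S2). Define
\[
G(x,\sigma) := x + \sigma^{-1}\grad f(x) + \sigma^{-2}\grad P(x),
\]
so that $\grad F(x;\sigma) = \sigma(G(x,\sigma) - a)$. Let $\mathcal{B}$ be
the definable set of pairs $(a,\sigma) \in \Re^n \times (0,1)$ such that
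$a = G(x,\sigma)$ for some $x \in K$ at which either $x \notin \mathcal{U}$
or the Jacobian $D_xG(x,\sigma)$ is singular.

For fixed $\sigma$, the slice of $\mathcal{B}$ consists of the image of
$K \setminus \mathcal{U}$ and of critical values of the $C^2$ map
$G(\,\cdot\,,\sigma)$ on $\mathcal{U}$. By (S1) and Sard's theorem, it has
dimension less than $n$. Hence, $\dim\mathcal{B} \le n$. Let $E_K$ be the
definable set of points $a$ for which
$\{\sigma \mid (a,\sigma) \in \mathcal{B}\}$ is infinite, that is, has
dimension one. By (S1), $\dim E_K \le n-1$, so $E_K$ is nowhere dense and has
measure zero.

Fix $a \notin E_K$, and choose $\bar\sigma \le 1/2$ such that
$(a,\sigma) \notin \mathcal{B}$ for $0 < \sigma \le \bar\sigma$. In what
follows, we decrease $\bar\sigma$ finitely many times. The set
\[
\mathcal{Z}(\sigma) := \{x \in K \mid \grad F(x;\sigma) = 0\}
\]
is compact and contained in $\mathcal{U}$, and $\grad^2F$ is nonsingular at
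each of its points. It is therefore finite. By (S3), it consists of the
values of finitely many definable curves, which we take as the paths. By
(S4), they have convergent Puiseux series with nonnegative exponents and a
common denominator $q_*$. The coefficients of a convergent series grow at
most geometrically, which proves~(i).

Next, let $\delta(\sigma)$ be the supremum of the numbers $\eta \in (0,1)$
with the following property. For each $z \in \mathcal{Z}(\sigma)$, the closed
ball of radius $\eta$ around $z$ lies in $\mathcal{U}$, the norm and the
Lipschitz constant of $\grad^2F(\,\cdot\,;\sigma)$ on this ball are at most
$1/\eta$, and $\norm{\grad^2F(z;\sigma)^{-1}} \le 1/\eta$. This property
holds for small $\eta$, and it is preserved when $\eta$ decreases. So
$\delta$ is positive and definable, and (S4) gives $\mu \in \N$ with
$\delta(\sigma) > \sigma^\mu$. This proves~(ii) for every $M \ge \mu$.

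In particular, if $z \in \mathcal{Z}(\sigma)$ and
$\norm{x-z} \le \sigma^{2\mu}$, then Taylor's formula gives
\begin{equation}
\label{eq:local}\tag{A.1}
\norm{\grad F(x;\sigma)} \ge \sigma^\mu\norm{x-z}
- \tfrac12\sigma^{-\mu}\norm{x-z}^2
\ge \sigma^{\mu+1}\norm{x-z}.
\end{equation}
Let $\rho(\sigma)$ be the infimum of $\min\{1,\norm{\grad F(x;\sigma)}\}$
over the points $x \in K$ whose distance to every point of
$\mathcal{Z}(\sigma)$ is at least $\sigma^{2\mu}$. We put
$\rho(\sigma) := 1$ if there is no such point. These points form a compact
set on which the gradient does not vanish. Thus, $\rho$ is positive and
definable, and $\rho(\sigma) > \sigma^{\mu'}$ for some $\mu' \in \N$.

Set $M := \max\{\mu+1,\mu'\}$. If $x \in K$ and
$\norm{\grad F(x;\sigma)} \le \sigma^M < \rho(\sigma)$, then $x$ is within
distance $\sigma^{2\mu}$ of a point of $\mathcal{Z}(\sigma)$.
Now~\eqref{eq:local} proves~(iii). \qed

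\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:correct}:}

\medskip\noindent
Write $z := z(\sigma)$ and $J := \grad^2F(z;\sigma)$. By
Lemma~\ref{lem:paths}(ii), $\norm{J^{-1}} \le \sigma^{-M}$ and
\begin{equation}
\label{eq:taylor}\tag{A.2}
\norm{\grad F(x;\sigma) - J(x-z)} \le \tfrac12\sigma^{-M}\norm{x-z}^2
\quad \mbox{if } \norm{x-z} \le \sigma^M .
\end{equation}
Below, ``small $\sigma$'' refers to a threshold that does not depend on
$\beta$ or $\ell$. Since $\beta \ge 3M$, we have
$3\sigma^\beta \le \sigma^M$ for small $\sigma$.

\medskip
\noindent\textbf{Case (a)} Suppose that Rule~A is used. Let $W := (g,X)$,
and define the nonexpansive map $\pi(v,Y) := (v,-[-Y]_+)$. Then
$\grad P(x) = DW(x)^*\pi(W(x))$, and
\[
H\xi = \grad^2f(u)\xi + \sigma\xi + \sigma^{-1}(D^2W(u)\xi)^*\pi(W(u)).
\]
It follows that
\begin{align*}
\grad F(u+\xi;\sigma) &- \grad Q(\xi)
= \grad f(u+\xi) - \grad f(u) - \grad^2f(u)\xi \\
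& + \sigma^{-1}DW(u)^*\big[\pi(W(u+\xi)) - \pi(W(u) + DW(u)\xi)\big] \\
& + \sigma^{-1}\big[DW(u+\xi) - DW(u)\big]^*
\big[\pi(W(u+\xi)) - \pi(W(u))\big] \\
& + \sigma^{-1}\big[DW(u+\xi) - DW(u) - D^2W(u)\xi\big]^*\pi(W(u)).
\end{align*}
Hence, there is a constant $C$, depending only on the data and $K$, such that
\begin{equation}
\label{eq:model}\tag{A.3}
\norm{\grad F(u+\xi;\sigma) - \grad Q(\xi)} \le C\sigma^{-1}\norm{\xi}^2
\quad \mbox{if } \norm{\xi} \le 1 .
\end{equation}
Consider the continuous map $\Theta(\xi) := \xi - J^{-1}\grad Q(\xi)$, whose
fixed points are the stationary points of $Q$. If
$\norm{\xi} \le 2\sigma^\beta$, then~\eqref{eq:taylor} and~\eqref{eq:model}
give, for small $\sigma$,
\begin{align*}
\norm{u + \Theta(\xi) - z}
&= \norm{J^{-1}\big(J(u+\xi-z) - \grad Q(\xi)\big)} \\
&\le \sigma^{-M}\big(\tfrac92\sigma^{2\beta-M} + 4C\sigma^{2\beta-1}\big)
\le \sigma^{2\beta-3M} \le \sigma^\beta .
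\end{align*}
Thus, $\Theta$ maps the ball $\norm{\xi} \le 2\sigma^\beta$ into itself, and
it has a fixed point there by Brouwer's theorem. The stationary points of
$Q$ form a closed set, so one of least norm exists, and every such point lies
in this ball. The last display with $\Theta(\xi) = \xi$ is the required
estimate.

\medskip
\noindent\textbf{Case (b)} Suppose that Rule~B is used. The $i$-th column of
$B$ is the average of $\grad^2F(x;\sigma)e_i$ over the segment from $u$ to
$u + \sigma^\ell e_i$. Since $\beta \le \ell$, this segment lies within
distance $2\sigma^\beta$ of $z$. For small $\sigma$, we obtain
\[
\norm{B - J} \le 2\sqrt n\,\sigma^{\beta-M} \le \tfrac12\sigma^M .
\]
So $B$ is invertible, with $\norm{B^{-1}} \le 2\sigma^{-M}$. From the
identity
\[
u + \xi - z = B^{-1}\big((B-J)(u-z) + J(u-z) - \grad F(u;\sigma)\big)
\]
and~\eqref{eq:taylor}, we conclude that
$\norm{u+\xi-z} \le (4\sqrt n + 1)\sigma^{2\beta-2M} \le \sigma^{2\beta-3M}$
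for small $\sigma$. \qed

\end{document}
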